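# Sampling well-conditioned products from AXDA conditionals alone: optimal dimension exponents at high and at fixed accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotically exact data augmentation (AXDA) samples a product of densities through conditional draws, each from one factor multiplied by a kernel. This paper asks how many such draws are needed to sample the unsmoothed product within total variation distance $\varepsilon$, when the factors cannot be accessed in any other way. We consider a fixed number of smooth, strongly log-concave factors on $\mathbb R^d$, with fixed condition number and with modes within $O(\sqrt d)$ of a known point.

With isotropic Gaussian kernels, we construct a sampler that uses $O(\sqrt d\,\log^6(d/\varepsilon))$ draws. We also prove that, for small $\varepsilon$, every algorithm needs a budget of $\min\{(d/\varepsilon)^{1/3},d^{1/2}\}$ such draws, up to powers of $\log d$. The optimal exponent of $d$ is therefore $1/2$ when $\varepsilon=d^{-a}$ with $a\ge1/2$. At a small fixed accuracy it is $1/3$: an extrapolated split sampler attains this value, and no adaptive choice of log-concave kernels improves it. Between the two regimes, our bounds for Gaussian kernels differ by at most $d^{1/12}$ and logarithmic factors.

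## 1 Introduction

Variable splitting lets an algorithm treat the terms of an objective one at a time. In optimization this costs little. For smooth, strongly convex terms, the alternating direction method of multipliers (ADMM) converges to the exact minimizer at a dimension-free linear rate, using only the proximal map of each term (Boyd et al., 2011).

Wang and Dunson (2013), Vono et al. (2019) and Rendell et al. (2021) carried the idea over to simulation, replacing each proximal map by a conditional draw. Vono, Dobigeon and Chainais (2021) unified such constructions under the name AXDA. An AXDA model smooths each factor with a kernel of width $\rho$, and it is exact only in the limit $\rho\to0$. Their bias bounds deteriorate with the dimension, while the associated Gibbs sampler slows down as $\rho$ decreases.

This leaves a basic question open. The cost might belong to the Gibbs sampler, to the kernel, or to the analysis. It might also be unavoidable for any method that sees the factors only through conditional draws.

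This paper determines the optimal dimension exponent of that cost in two regimes. The table gives the worst-case number of draws, up to logarithms, for a fixed number of well-conditioned factors satisfying the assumptions of Section 4.1.

| Accuracy | Kernels | Lower bound | Upper bound |
|---|---|---|---|
| $\varepsilon\le d^{-1/2}$ | isotropic Gaussian | $d^{1/2}$ | $d^{1/2}$ |
| $d^{-1/2}\le\varepsilon\le\varepsilon_0$ | isotropic Gaussian | $(d/\varepsilon)^{1/3}$ | $\min\{(d/\varepsilon^2)^{1/3},d^{1/2}\}$ |
| fixed $\varepsilon\le\varepsilon_0$ | all log-concave kernels | $d^{1/3}$ | $d^{1/3}$ |

Three conclusions follow. The bias of AXDA can be removed at a cost polylogarithmic in $1/\varepsilon$, without evaluating a density or a gradient. With isotropic Gaussian kernels, high accuracy is polynomially harder in the dimension than fixed accuracy. Finally, no choice of log-concave kernel makes splitting dimension-free in this model.

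Section 2 defines the model and Section 3 relates it to earlier methods. Section 4 presents the algorithms and theorems, and Section 5 illustrates the two corrections on a Gaussian example. All proofs are in the supplementary material that follows the conclusion.

## 2 Sampling from AXDA conditionals

### 2.1 Motivations

The target is
$$\pi(\theta)\propto e^{-V(\theta)},\qquad V=\sum_{j=1}^Jf_j,\qquad\theta\in\mathbb R^d.$$
AXDA replaces it by the joint density proportional to $\prod_je^{-f_j(z_j)}\kappa_\rho(z_j,\theta)$. Given $\theta$, the variable $z_j$ depends on $f_j$ alone. It can therefore be drawn by the machine that holds the $j$-th part of the data, or by a routine designed for that factor. In plug-and-play methods the draw comes from a stochastic denoiser (Coeurdoux et al., 2024). We take these draws as the only operations that involve the factors.

### 2.2 Model

**Definition 1 (Calls).** A *log-concave call* specifies an index $j$ and a log-concave function $\kappa\ge0$ that is positive on some open set. It returns a fresh draw from the density proportional to $e^{-f_j}\kappa$. A *Gaussian call* uses $\kappa(z)=\exp(-|z-y|^2/2t)$ for some $y\in\mathbb R^d$ and $t=\rho^2>0$. The law of its answer is denoted by $R_{f_j}(y,t)$.

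A Gaussian call is the restricted Gaussian oracle of Lee, Shen and Tian (2021). Log-concave calls also cover anisotropic Gaussian kernels, the Laplace, uniform, triangular and Epanechnikov kernels, and the Bregman kernels of the AXDA framework. An algorithm may choose each call as any function of the previous answers and of its own randomness. It has *budget* $N$ if it never makes more than $N$ calls.

For a potential $g$, write $g^{(t)}=-\log\big(e^{-g}*\mathcal N(0,tI)\big)$. Two smoothings of $\pi$ will be used:
$$\pi_t\propto p_t:=\exp\Big(-\sum_jf_j^{(t)}\Big),\qquad\mu_t:=\pi*\mathcal N(0,tI)\propto\exp\big(-V^{(t)}\big).$$
The first is the AXDA marginal. It is the stationary law of the split Gibbs sampler, whose sweep draws $Z_j\sim R_{f_j}(\theta,t)$ for each $j$ and then $\theta\sim\mathcal N(J^{-1}\sum_jZ_j,(t/J)I)$.

## 3 Revisiting existing approaches

### 3.1 Split Gibbs sampling

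The closest algorithmic result is that of Vono, Paulin and Doucet (2022). They prove a dimension-free contraction rate for the split Gibbs sampler at fixed $\rho$. Once $\rho$ is tuned to control the bias, their total variation guarantee is of order $d/\varepsilon$, up to logarithms. Theorems 1 and 3 improve both dependences with the same kind of calls. Non-Gaussian couplings have also been developed (Dobigeon et al., 2026). Theorem 4 limits what a coupling that is log-concave in $z$ can achieve in the worst case.

### 3.2 Samplers that use gradients

The proximal sampler (Lee et al., 2021; Chen et al., 2022) needs calls to the whole potential $V$. Liu and Chewi (2026) sample $e^{-f-g}$ to high accuracy with $\widetilde O(\sqrt d)$ calls to a convex, possibly nonsmooth $g$, together with exact values and gradients of $f$. Chen, Chewi, Daskalakis and Rakhlin (2026) obtain high accuracy from unbiased stochastic gradients. A Gaussian call does not provide those: it estimates the gradient of $f_j^{(t)}$, and its total variance is of order $d/t$. Liang et al. (2026) use local gradients and a drift correction to reach $(d/\varepsilon^2)^{1/3}$ communication rounds.

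With exact first-order queries, condition number 2 and fixed accuracy, the complexity is $d^{o(1)}$ (OpenAI, 2026) and at least $\exp(\Omega(\log^{1/3}d))$ (Zhou and Suzuki, 2026). Our polynomial lower bounds concern a different oracle, and they do not apply to algorithms that can evaluate the potentials.

### 3.3 Fusion and Feynman–Kac weights

Monte Carlo Fusion (Dai et al., 2019) combines subposteriors exactly, using weights that involve derivatives of the potentials. Skreta et al. (2025) correct products of diffusion models by a weight built from inner products of their scores. The weight in Algorithm 1 is a discrete counterpart of theirs, and its evaluation at a few random times follows the retrospective method of Beskos et al. (2006). The new step is to realize both the dynamics and the weight from about $\sqrt d$ draws.

Our lower bounds borrow two devices. Rapidly oscillating potentials were used by Chewi et al. (2021) to study the Metropolis-adjusted Langevin algorithm. The simulation of adaptive queries from randomized responses comes from Kairouz et al. (2015).

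## 4 Theoretical guarantees

### 4.1 Assumptions

Fix $J\ge2$ and $M\ge3$. For every $j$, we assume:

- **($A_1$)** $f_j$ is $C^2$ and $I\preceq\nabla^2f_j\preceq MI$.
- **($A_2$)** $|\nabla f_j(0)|\le M\sqrt d$.

Let $N_{\rm G}(d,\varepsilon)$ be the least budget of an algorithm that uses Gaussian calls and whose output is within total variation distance $\varepsilon$ of $\pi$ for all such factors. Define $N_{\rm LC}(d,\varepsilon)\le N_{\rm G}(d,\varepsilon)$ in the same way for log-concave calls.

Throughout, $0<\varepsilon\le1/2$ and $L=\log(ed/\varepsilon)$. The positive constants $c,C,c_0,C_0,C_1,d_0,\varepsilon_0$ depend only on $J$ and $M$. Both algorithms use $q=\lceil C_0L\rceil$.

### 4.2 Removing the bias

Algorithm 1 uses the AXDA marginal as a proposal, lowers the smoothing variance in small steps, and accepts or rejects the resulting path. Set
$$T=\eta=\frac{c_0}{q^2\sqrt d},\qquad K=\lceil q/\eta\rceil,\qquad n=\lceil C_1q^4\sqrt d\,\rceil,\qquad t_k=T(1-\eta)^k,\qquad h_k=\eta t_k.$$
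For $z=(z_1,\dots,z_J)$, define
$$W(z)=\exp\Big(ad+b\sum_{i<j}z_i\cdot z_j-b'\sum_j|z_j|^2\Big),\tag{1}$$
where, with $\omega=1+(J-1)\eta$,
$$a=-\tfrac{J-1}2\log(1-\eta)-\tfrac12\log\omega,\qquad b=\frac{\eta}{(1-\eta)\omega},\qquad b'=\tfrac{J-1}{2}\,\eta b.$$
Note that $b=O(\eta)$, while $a$ and $b'$ are $O(\eta^2)$.

A *standardized draw* from factor $j$ at $(y,k)$ is $z_j=(Z_j-y)/\sqrt{t_k}$ with $Z_j\sim R_{f_j}(y,t_k)$. Let $\widehat W_k(y)$ be the average of $W$ over all $n^J$ tuples formed from $n$ fresh standardized draws per factor.

**Algorithm 1 (AXDA with a rejection correction).** A *path* is generated as follows.

1. Obtain $y_0$ from $\lceil q/T\rceil$ split Gibbs sweeps at variance $T$, started at the origin.
2. For $k=0,\dots,K-1$, take one standardized draw per factor at $(y_k,k)$ and accept the tuple $z$ with probability $\min\{W(z)/2,1\}$. Repeat until acceptance, abandoning the path after $q$ trials. Then set
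$$y_{k+1}=y_k+\sqrt{h_k}\,\xi,\qquad\xi\sim\mathcal N\Big(\frac{\sqrt\eta}{\omega}\sum_jz_j,\ \frac{1-\eta}{\omega}I\Big).$$

Generate one pilot path $(y_k^\circ)$ and let $\hat w_k=\widehat W_k(y_k^\circ)$. Each $\hat w_k$ is computed only when first needed, and is then stored. Next, make up to $q$ attempts of the following form.

3. Generate a path. Mark each $k<K$ independently with probability $2/K$, and discard the path if there are more than $q$ marks.
4. For each marked $k$, discard the path with probability
$$\frac K2\Big(1-\Big(1-\frac1K\Big)\frac{\widehat W_k(y_k)}{\hat w_k}\Big),\quad\text{clipped to }[0,1].$$

Return $y_K$ from the first surviving path. Return $0$ if the pilot is abandoned or no path survives.

**Theorem 1.** *Under ($A_1$) and ($A_2$), for suitable $c_0,C_0,C_1$, the output of Algorithm 1 is within total variation distance $\varepsilon$ of $\pi$. In particular,*
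$$N_{\rm G}(d,\varepsilon)\le C\sqrt d\,L^6.$$

Averaging over all tuples is what gives $\sqrt d$. An inner product of two noise vectors has variance $d$, and averaging over all $n^2$ pairs reduces it to $d/n^2$.

The next result applies to all algorithms, whatever their centers and bandwidths.

**Theorem 2.** *For $d\ge d_0$ and $\varepsilon\le\varepsilon_0$,*
$$N_{\rm G}(d,\varepsilon)\ge c\,\min\Big\{\frac{(d/\varepsilon)^{1/3}}{\log d},\ \frac{\sqrt d}{(\log d)^{3/2}}\Big\}.$$

In the hard instances, the first factor carries a small oscillation with unknown signs. The second factor perturbs one coordinate, but only on the region favored by that oscillation. Wide kernels almost never visit this region, and narrow kernels reveal little about the perturbed coordinate.

### 4.3 Fixed accuracy

When less accuracy is required, the rejection step can be replaced by a shift of the query points. The shift plays the role of the multiplier in ADMM. It is estimated from a batch whose size is chosen so that the estimation noise supplies exactly the required amount of smoothing.

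**Algorithm 2 (Extrapolated split sampler).** The step $S_t(w)$ is defined as follows.

1. For each $j$, let $w+U_j$ be the mean of $4J-3$ draws from $R_{f_j}(w,t)$.
2. Set $y_j=w-U_j+2\sum_lU_l$ and draw $Z_j\sim R_{f_j}(y_j,t)$.
3. Return $w+\Delta$, where $\Delta=J^{-1}\sum_j(Z_j-y_j)$.

Take $t=c_0(\varepsilon^2/(dq))^{1/3}$ and start from $w=0$. Repeat $\lceil q/t\rceil$ times the update $w\leftarrow S_t(w)+\sqrt{t/J}\,\xi$, with $\xi$ standard Gaussian. Then repeat $2Jq$ times the updates $w\leftarrow S_t(w)$ and $t\leftarrow(1-\frac1{2J})t$. Return $w$.

**Theorem 3.** *Under ($A_1$) and ($A_2$), for suitable $c_0,C_0$, the output of Algorithm 2 is within total variation distance $\varepsilon$ of $\pi$. In particular,*
$$N_{\rm G}(d,\varepsilon)\le C(d/\varepsilon^2)^{1/3}L^{4/3}.$$

**Theorem 4.** *For $d\ge d_0$,*
$$N_{\rm LC}(d,\varepsilon_0)\ge c\,d^{1/3}/(\log d)^2.$$

Theorem 4 allows every kernel to be designed from all earlier answers. It therefore covers adaptive preconditioning, as well as kernels that approximate the other factors.

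**Corollary 1.** *Fix $J\ge2$ and $M\ge3$, and let $d\to\infty$. Up to powers of $\log d$:*

- *(i) $N_{\rm G}(d,d^{-a})\asymp d^{1/2}$ for every fixed $a\ge1/2$.*
- *(ii) $N_{\rm G}(d,\varepsilon)\asymp N_{\rm LC}(d,\varepsilon)\asymp d^{1/3}$ for every fixed $\varepsilon\le\varepsilon_0$.*

## 5 A Gaussian illustration

Take $J=2$, $f_1=a_1|\theta|^2/2$ and $f_2=a_2|\theta|^2/2$, and put $A=a_1+a_2$. The AXDA marginal has variance
$$\frac1A+t\,\frac{a_1^2+a_2^2}{A^2}+O(t^2)$$
per coordinate. The first-order error depends on the unknown factors.

The log-ratio of $\mu_t$ to $\pi_t$ is $(ta_1a_2+O(t^2))|\theta|^2$ plus a constant, so its standard deviation is of order $t\sqrt d$. This explains the choice $T\approx d^{-1/2}$ in Algorithm 1.

The first loop of Algorithm 2 is an autoregression with coefficient $1-tA/2+t^2A^2+O(t^3)$ and noise variance $t-t^2A/4+O(t^3)$. Its stationary variance is
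$$\frac1A+2t+O(t^2).$$
The first-order error is now a Gaussian convolution of known variance, which the second loop removes.

## 6 Conclusion

For a fixed number of well-conditioned factors, Gaussian conditional draws suffice for high-accuracy sampling. Up to logarithms, their optimal number is $d^{1/2}$ when $\varepsilon=d^{-a}$ with $a\ge1/2$. At small fixed accuracy the optimal number is $d^{1/3}$, even among all log-concave kernels.

Several questions remain. For $\varepsilon=d^{-a}$ with $0<a<1/2$, we only show that the exponent lies between $(1+a)/3$ and $\min\{(1+2a)/3,1/2\}$. We do not know whether other log-concave kernels can beat $d^{1/2}$ at high accuracy. The algorithms have not been analyzed for nonsmooth factors, and their dependence on $J$ and $M$ has not been optimized.

---

# Supplementary material: proofs

## S1 Standard tools

Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Let $\nu$ be $\alpha$-strongly log-concave and let $X\sim\nu$. We use the following facts (Bakry et al., 2014; Aida and Stroock, 1994):
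$$W_2^2(\mu,\nu)\le\frac2\alpha\,\mathrm{KL}(\mu\|\nu)\le\frac1{\alpha^2}\,\mathbb E_\mu\Big|\nabla\log\frac\mu\nu\Big|^2,\tag{2}$$
$$\|\phi(X)-\mathbb E\phi(X)\|_p\le C\sqrt{p/\alpha}\,\|\nabla\phi(X)\|_p\qquad(p\ge2).\tag{3}$$
In addition, a 1-Lipschitz function of $X$ is sub-Gaussian with variance proxy $1/\alpha$. Also $\mathrm{Cov}(X)\preceq I/\alpha$ and $\mathbb E|X-\text{mode}|^2\le d/\alpha$.

For independent, identically distributed and centered $X_i$ in a Euclidean space, symmetrization and the Khintchine–Kahane inequality give
$$\Big\|\frac1n\sum_{i\le n}X_i\Big\|_p\le C\sqrt{p/n}\,\|X_1\|_p\qquad(p\ge2).\tag{4}$$

**Lemma 1.** *Let $0\preceq\alpha I\preceq\nabla^2g\preceq\beta I$ and $Z\sim R_g(y,t)$. Then:*

- *(i) $\nabla g^{(t)}(y)=(y-\mathbb EZ)/t=\mathbb E\nabla g(Z)$, and $\frac{\alpha}{1+\alpha t}I\preceq\nabla^2g^{(t)}\preceq\beta I$.*
- *(ii) $\|Z-y\|_2\le t|\nabla g(y)|+\sqrt{td}$.*
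- *(iii) $W_2(R_g(y,t),R_g(y',t))\le|y-y'|/(1+\alpha t)$.*

*Proof.* Differentiation under the integral and integration by parts give the gradient formulas, together with $\nabla^2g^{(t)}=I/t-\mathrm{Cov}(Z)/t^2$. The Brascamp–Lieb and Cramér–Rao inequalities give the Hessian bounds. The mode of $Z$ is the proximal point of $y$, which lies within $t|\nabla g(y)|$ of $y$. This gives (ii). Part (iii) follows from (2). ∎

For $t\le1$, Lemma 1 and the assumptions imply
$$|\nabla f_j^{(t)}(y)|\le C(|y|+\sqrt d),\qquad|\nabla f_j^{(t)}(y)-\nabla f_j(y)|\le C\sqrt t\,(|y|+\sqrt d).\tag{5}$$
The law $\pi_t$ is 1-strongly log-concave, with mode of norm $O(\sqrt d)$. By (2), (5) and Pinsker's inequality, $\|\pi_t-\pi\|_{\rm TV}\le C\sqrt{td}$. Also $\|\mu_t-\pi\|_{\rm TV}\le C\sqrt{td}$, because $\mathrm{KL}(\pi(\cdot-v)\|\pi)\le JM|v|^2/2$.

## S2 Proof of Theorem 1

We choose $c_0$ small and $C_1$ large, independently of $q$, and choose $C_0$ last. Call a quantity *negligible* if it is at most $C(qd)^Ce^{-cq}$. For large $C_0$, such a quantity is at most $\varepsilon$.

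**Step 1: an exact identity.** Let $\varphi_s$ be the density of $\mathcal N(0,sI)$. Put $t=t_k$, $t'=t_{k+1}$ and $h=h_k=t-t'$. The Brownian bridge formula reads
$$\varphi_{t'}(y'-x)\,\varphi_h(y-y')=\varphi_t(y-x)\,\varphi_{(1-\eta)h}\big(y'-y-\eta(x-y)\big).$$
Multiply by $e^{-f_j(x)}$, integrate in $x$, and write $y'=y+\sqrt h\,\xi$. For a standardized draw $z_j$, this gives
$$\exp\big(f_j^{(t)}(y)-f_j^{(t')}(y')\big)=\mathbb E\,\mathsf m(\xi,z_j),\qquad\mathsf m(\xi,z)=\frac{\varphi_{1-\eta}(\xi-\sqrt\eta\,z)}{\varphi_1(\xi)}.$$
Define the unnormalized kernel
$$Q_k(y,dy')=\varphi_h(y'-y)\,\frac{p_{t'}(y')}{p_t(y)}\,dy'.$$
In the variable $\xi$ it has density $\varphi_1(\xi)\,\mathbb E\prod_j\mathsf m(\xi,z_j)$, with independent $z_j$. Completing the square shows that $\varphi_1(\xi)\prod_j\mathsf m(\xi,z_j)$ is $W(z)$ times the Gaussian density in step 2 of the algorithm.

Hence $Q_k(y,\cdot)$ has mass $w_k(y)=\mathbb EW(z)$. A draw from $Q_k/w_k$ is obtained by tilting the law of $z$ by $W$ and then drawing $\xi$ as in the algorithm.

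**Step 2: the path weight.** Let $\widetilde P$ be the law of the path with $y_0\sim\pi_T$ and transitions $Q_k/w_k$. Let $P$ be the law under which $y_K\sim\pi_{t_K}$ and $y_k=y_{k+1}+\sqrt{h_k}\,\xi_k$, with independent standard Gaussian $\xi_k$. The ratios of the $p_{t_k}$ telescope, so
$$\frac{dP}{d\widetilde P}\propto\prod_{k<K}w_k(y_k).\tag{6}$$
Under $P$, each $y_k$ is $\frac12$-strongly log-concave and $\|y_k\|_p\le C\sqrt{dp}$.

Put $g_j=f_j^{(t_{k+1})}$, $g=\sum_jg_j$ and $\ell_k=\log w_k$. Then $\ell_k=\sum_jg_j^{(h_k)}-g^{(h_k)}$. By Lemma 1(i), then (2) and (5),
$$|\nabla\ell_k(y)|\le M\sum_jW_2\big(R_{g_j}(y,h_k),R_g(y,h_k)\big)\le Ch_k(|y|+\sqrt d).$$
With $\bar\ell_k=\mathbb E_P\ell_k(y_k)$, inequality (3) gives
$$\|\ell_k(y_k)-\bar\ell_k\|_p\le Cp\,h_k\sqrt d\qquad(p\ge2).\tag{7}$$
Let $G$ be the set of paths such that, for all $k<K$,
$$|y_k|\le C\sqrt{dq}\qquad\text{and}\qquad|\ell_k(y_k)-\bar\ell_k|\le\frac1{100K}.$$
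Since $Kqh_k\sqrt d\le2c_0$, Markov's inequality with $p=q$ gives $P(G^c)\le2Ke^{-q}$.

Let $\Lambda=\sum_k(\ell_k(y_k)-\bar\ell_k)$. Since $\sum_kh_k\le T$, (7) gives $\|\Lambda\|_p\le Cc_0p$, so $\mathbb E_Pe^{-2\Lambda}\le4$. By (6) and Jensen's inequality, $d\widetilde P/dP\le e^{-\Lambda}$. Therefore $\widetilde P(G^c)\le2P(G^c)^{1/2}$, which is negligible.

**Step 3: generating a path.** By Lemma 1(iii), a split Gibbs sweep contracts $W_2$ by the factor $(1+T)^{-1}$. The final Gaussian draw converts this into a total variation bound, at the cost of a factor $C/\sqrt T$. So $y_0$ is within negligible distance of $\pi_T$.

Now fix $|y|\le C\sqrt{dq}$. The standardized draws are 1-strongly log-concave, and (5) gives
$$|\mathbb Ez_j|\le C\sqrt{Tdq}\le Cd^{1/4}.$$
Sub-Gaussian concentration of $|z_j|$ gives $\|z_j\|_p\le C\sqrt{dp}$, and $\mathbb Ee^{v|z_j|^2}\le e^{Cvd}$ for $0\le v\le c$. For $i\ne j$ and $|u|\le c$, conditioning on $z_i$ and applying Cauchy–Schwarz yields
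$$\mathbb Ee^{uz_i\cdot z_j}\le\mathbb Ee^{uz_i\cdot\mathbb Ez_j+u^2|z_i|^2/2}\le e^{C|u|\sqrt d+Cu^2d}.$$
Apply Hölder's inequality to the terms in (1). For $|s|\le2q$,
$$\mathbb EW^s\le\exp\big(Cq\eta\sqrt d+Cq^2\eta^2d\big)\le2.\tag{8}$$
Thus $w_k(y)\in[1/2,2]$ and $\mathbb E(W-2)_+\le2^{2-2q}$. Each trial in step 2 succeeds with probability at least $1/5$, and the truncated rejection procedure samples $Q_k/w_k$ up to negligible error.

Couple the transitions as long as $|y_k|\le C\sqrt{dq}$. By Step 2, the generated path is within negligible distance of $\widetilde P$.

**Step 4: estimating the weight.** We claim that, for $|y|\le C\sqrt{dq}$,
$$\|\widehat W_k(y)-w_k(y)\|_q\le\frac1{1000K}.\tag{9}$$
Replace the true laws of $z_1,\dots,z_J$ by their empirical laws, one at a time. Let $H_j(z_j)$ be the average of $W$ over its other arguments, using empirical laws for $l<j$ and true laws for $l>j$.

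Given the samples of the factors $l<j$, the $j$-th replacement error is a centered mean of $n$ independent copies of $H_j(z_j)$. By (4) and (3),
$$\|\widehat W_k-w_k\|_q\le Cq\,n^{-1/2}\sum_j\|\nabla H_j(z_j)\|_q.$$
Now
$$\nabla_jW=b\sum_{l\ne j}Wz_l-2b'Wz_j,$$
and $\|Wz_l\|_q\le C\sqrt{dq}$ for all $l$, by (8). The averaging operations commute and do not increase the $L^q$ norm. For the term $Wz_l$ with $l\ne j$, average over $z_l$ first. Since $\mathrm{Cov}(z_l)\preceq I$, the true average satisfies
$$|\mathbb E_l[Wz_l]|\le(|\mathbb Ez_l|+1)(\mathbb E_lW^2)^{1/2}.$$
Its $L^q$ norm is therefore at most $Cd^{1/4}$. By (4), the empirical average differs from it by at most $Cq\sqrt{d/n}\le Cd^{1/4}$ in $L^q$. Hence
$$\|\nabla H_j(z_j)\|_q\le C\eta d^{1/4}+C\eta^2\sqrt{dq}\le C\eta d^{1/4}.$$
The left side of (9) is thus at most $C\eta/(q\sqrt{C_1})$. Since $K\le2q/\eta$, this proves (9) for large $C_1$.

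**Step 5: rejection.** For the analysis, regard all the $\hat w_k$ as drawn in advance. By Steps 2–4, except with negligible probability,
$$|\log\hat w_k-\bar\ell_k|\le\frac1{50K}\qquad\text{for all }k.$$
Condition on such values, and consider a path in $G$.

Without clipping, and ignoring the cap on marks, the path survives index $k$ with probability exactly $(1-1/K)\,w_k(y_k)/\hat w_k$. Clipping is inactive when $|\widehat W_k-w_k|\le1/(10K)$, so by (9) it changes this probability by a negligible amount. The probability of more than $q$ marks is at most $2^q/q!$.

Up to negligible error, the survival probability is therefore
$$(1-1/K)^K\prod_k\frac{w_k(y_k)}{\hat w_k}.$$
On $G$ this lies in $[0.24,1]$, and by (6) it is proportional to $dP/d\widetilde P$. So an attempt succeeds with probability at least $1/5$, and a successful path has law $P$ up to negligible error. The probability that all $q$ attempts fail is negligible.

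Under $P$ the endpoint has law $\pi_{t_K}$, with $t_K\le e^{-q}$. This is within negligible distance of $\pi$.

Each path uses $O(q/T+Kq)$ calls. The tests of one attempt, including any pilot values, use $O(qn)$ calls. The total is $O(q^6\sqrt d)$. ∎

## S3 Proof of Theorem 2

**Step 1: the instances.** Let $n=d-1$ and $\theta=(\theta_0,\dots,\theta_n)$. Put $\alpha=A\varepsilon$, with $A$ fixed in Step 2, and take $\varepsilon_0$ small enough that $\alpha$ is below a small constant. For a large constant $A'$, set
$$\lambda^2=A'\max\Big\{\Big(\frac\alpha n\Big)^{1/3},\Big(\frac{\log n}n\Big)^{1/2}\Big\},\qquad B=n\lambda^2.$$
Then $n\lambda^6\ge A'^3\alpha$ and $n\lambda^4\ge A'^2\log n$, and $\lambda\to0$ as $d\to\infty$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes below $1/8$ and equals 1 above $1/4$. For $\sigma\in\{\pm1\}^n$, define
$$S_\sigma(\theta)=\sum_{i=1}^n\sigma_i\cos(\theta_i/\lambda),\qquad H_\sigma(\theta)=\cos(\theta_0)\,\psi\big(S_\sigma(\theta)/B\big).$$
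For $s\in\{0,1\}$, take
$$f_1=|\theta|^2-\lambda^2S_\sigma,\qquad f_2=|\theta|^2-s\alpha H_\sigma,\qquad f_j=|\theta|^2\quad(j\ge3).$$
We have $|\nabla S_\sigma|\le\sqrt n/\lambda$ and $\|\nabla^2S_\sigma\|\le\lambda^{-2}$. Hence
$$\alpha\|\nabla^2H_\sigma\|\le C\alpha\Big(1+\frac1{n\lambda^6}\Big)\le1.$$
All Hessians lie between $I$ and $3I$, and all gradients vanish at the origin. So ($A_1$) and ($A_2$) hold.

**Step 2: the targets differ.** For $s=0$, the coordinates are independent under the target. Expanding $\exp(\lambda^2\sigma_i\cos(\theta_i/\lambda))$ gives
$$\mathbb E[\sigma_i\cos(\theta_i/\lambda)]=(\tfrac12+o(1))\lambda^2.$$
By Hoeffding's inequality, $S_\sigma\ge B/4$ with probability at least $1-1/n$.

Passing to $s=1$ tilts the target by $e^{\alpha H_\sigma}$. This increases the mean of $\cos\theta_0$ by
$$\alpha\,\mathrm{Var}(\cos\theta_0)\,\mathbb E\psi(S_\sigma/B)+O(\alpha^2)\ge c_1\alpha,$$
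where $c_1>0$ depends only on $J$. Take $A=8/c_1$.

Let $\sigma$ be uniform, and let $P_s$ be the law of the output of an $\varepsilon$-accurate algorithm. Then $2\|P_0-P_1\|_{\rm TV}\ge c_1\alpha-4\varepsilon$, so
$$\|P_0-P_1\|_{\rm TV}\ge c_1\alpha/4.\tag{10}$$
Suppose that the budget satisfies $N\le\delta/(\lambda^2\log n)$. We show that (10) fails for a small constant $\delta$.

**Step 3: removing the calls to $f_1$.** The answer to such a call has independent coordinates. Coordinate $i\ge1$ has one of two densities $p_\pm$, according to the sign $\sigma_i$, and $p_+/p_-\in[e^{-4\lambda^2},e^{4\lambda^2}]$. Write $p_\pm=\bar p\pm r$ and $\beta=2\lambda^2$. Then $|r|\le\beta\bar p$.

Give the algorithm signs $b_{ik}$, for $i\le n$ and $k\le N$, that are independent given $\sigma$ and satisfy $\mathbb E[b_{ik}\mid\sigma]=\beta\sigma_i$. It can simulate its $k$-th call to $f_1$ exactly, by drawing coordinate $i$ from the density $\bar p+b_{ik}r/\beta$. Coordinate 0 and the factors $j\ge3$ do not depend on the unknowns. We may thus assume that the algorithm knows $b$ and calls only $f_2$.

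Given $b$, the $\sigma_i$ are independent, with means
$$m_i=\tanh\Big(\operatorname{artanh}(\beta)\sum_kb_{ik}\Big).$$
Since $N\beta^2\le1$, it follows that
$$\mathbb E|m|^2\le CnN\lambda^4.\tag{11}$$

**Step 4: a variance bound.** Let $\sigma$ have any product law with means $m$, and let $\bar H=\mathbb E_\sigma H_\sigma$. We claim that every Gaussian law $Q=\mathcal N(y,vI)$ satisfies
$$\mathrm{Var}_Q\bar H\le C\big(\lambda^2\log n+|m|^2/B^2\big).\tag{12}$$

Suppose first that $v\ge2\lambda^2\log n$. Then $|\mathbb E_Q\cos(\theta_i/\lambda)|\le1/n$. Hoeffding's inequality gives $Q(S_\sigma>B/8)\le1/n$ for every $\sigma$. So $\mathbb E_Q\bar H^2\le1/n\le\lambda^2$.

Otherwise, apply the Efron–Stein inequality. Coordinate 0 contributes at most $v\le2\lambda^2\log n$. The derivative of $\mathbb E_\sigma\psi(S_\sigma/B)$ with respect to $\cos(\theta_i/\lambda)$ is
$$B^{-1}\,\mathbb E_\sigma[\sigma_i\psi'(S_\sigma/B)].$$
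Removing the $i$-th summand from $S_\sigma$ changes $\psi'$ by at most $C/B$ and makes it independent of $\sigma_i$. The derivative is therefore at most $C(|m_i|/B+B^{-2})$ in absolute value. The coordinates $i\ge1$ contribute at most $C(|m|^2/B^2+n/B^4)$. Finally $n/B^4\le1/n\le\lambda^2$, which proves (12).

For deterministic $\sigma$, inequality (12) reads
$$\mathrm{Var}_QH_\sigma\le C\Big(\lambda^2\log n+\frac1{n\lambda^4}\Big).\tag{13}$$

**Step 5: the likelihood ratio.** Work under $s=0$, given $b$. The $k$-th answer $X_k$ has an isotropic Gaussian law $Q_k$ determined by the past. The transcript, which includes the algorithm's randomness, is independent of $\sigma$.

For fixed $\sigma$, the likelihood ratio of $s=1$ to $s=0$ after $k$ calls is
$$\Pi_k=\prod_{l\le k}(1+u_l),\qquad u_l=\frac{e^{\alpha H_\sigma(X_l)}}{\mathbb E_{Q_l}e^{\alpha H_\sigma}}-1.$$
The $u_l$ are martingale differences. By (13), their conditional variances are at most
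$$v_*=C\alpha^2\Big(\lambda^2\log n+\frac1{n\lambda^4}\Big),\qquad\text{and}\qquad Nv_*\le C\delta\alpha^2\Big(1+\frac1{n\lambda^6}\Big)\le C\delta\alpha.$$
Write $u_l=\alpha(H_\sigma(X_l)-\mathbb E_{Q_l}H_\sigma)+e_l$. The remainder $e_l$ is conditionally centered and is a $C\alpha^2$-Lipschitz function of $H_\sigma(X_l)$. Its conditional variance is thus at most $C\alpha^2v_*$. Now
$$\Pi_N-1=\alpha\sum_l\big(H_\sigma(X_l)-\mathbb E_{Q_l}H_\sigma\big)+\sum_le_l+\sum_l(\Pi_{l-1}-1)u_l.$$
The second sum has $L^2$ norm at most $C\alpha\sqrt{Nv_*}\le C\alpha\sqrt\delta$. Since $\mathbb E(\Pi_l-1)^2\le(1+v_*)^N-1\le CNv_*$, the third has $L^2$ norm at most $CNv_*\le C\delta\alpha$.

The likelihood ratio of the transcript is the average of $\Pi_N$ over $\sigma$ given $b$. This average replaces $H_\sigma$ by $\bar H$ in the first sum. By (12) and (11), the squared $L^2$ norm of the resulting term, averaged over $b$, is at most
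$$C\alpha^2\Big(N\lambda^2\log n+\frac{N^2}n\Big)\le C\alpha^2\delta.$$
Therefore $\|P_0-P_1\|_{\rm TV}\le C\alpha\sqrt\delta$, which contradicts (10) for small $\delta$. Hence $N>\delta/(\lambda^2\log n)$, and substituting the value of $\lambda$ gives the theorem. ∎

## S4 Proof of Theorem 3

Put $h=t/J$ and $s=2t-h$. The kernel $w\mapsto R_{V^{(s)}}(w,h)$ is the exact denoising step that maps $\mu_{2t}$ to $\mu_s$.

**Lemma 2.** *For $t\le1$,*
$$\mathrm{KL}\big(S_t(w)\,\big\|\,R_{V^{(s)}}(w,h)\big)\le Ct^4(d+|w|^2).$$

*Proof.* Put $a_j=\nabla f_j(w)$, $a=\sum_ja_j$ and $\mathcal D=d+|w|^2$. By Lemma 1(ii), all query points and answers are within $C\sqrt{t\mathcal D}$ of $w$ in $L^2$, and $\|\Delta\|_2\le C\sqrt{t\mathcal D}$.

Compare the step with a *linearized step*, in which a call to $f_j$ at $y$ is answered by $\mathcal N(y-ta_j,tI)$. By (2), one call contributes relative entropy at most $\frac t2\mathbb E|\nabla f_j(Z)-a_j|^2\le Ct^2\mathcal D$. By the chain rule, the joint laws of all the answers differ by at most $Ct^2\mathcal D$ in relative entropy.

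In the linearized step, the batch size $4J-3=1+4(J-1)$ gives
$$y_j\sim\mathcal N(w+ta_j-2ta,\ tI).$$
The displacements $D_j=Z_j-y_j\sim\mathcal N(-ta_j,tI)$ are independent of each other and of the query points. Given their mean $\Delta$, the displacement $D_j$ has law $\mathcal N(\Delta-ta_j+ha,(t-h)I)$. Thus, for every $j$, the conditional law of $Z_j$ given $\Delta$ is
$$\Gamma_\Delta=\mathcal N(w+\Delta-sa,\ sI).$$
Return to the true step. The chain rule and (2) give
$$\mathbb E\,W_2^2\big(\mathrm{Law}(Z_j\mid\Delta),\Gamma_\Delta\big)\le Ct^3\mathcal D.\tag{14}$$
Also by (2),
$$\mathbb E\,W_2^2\big(\Gamma_\Delta,R_V(w+\Delta,s)\big)\le s^2\,\mathbb E\,\mathbb E_{X\sim\Gamma_\Delta}|\nabla V(X)-a|^2\le Ct^3\mathcal D.\tag{15}$$

Condition on the query points, and integrate by parts along a common translation of all the $D_j$. This shows that the density $p$ of $\Delta$ satisfies
$$-\nabla\log p(\Delta)=\frac\Delta h+\sum_j\mathbb E[\nabla f_j(Z_j)\mid\Delta].$$
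For the exact denoising step, the corresponding expression is
$$\frac\Delta h+\nabla V^{(s)}(w+\Delta)=\frac\Delta h+\sum_j\mathbb E_{X\sim R_V(w+\Delta,s)}\nabla f_j(X).$$
Each $\nabla f_j$ is $M$-Lipschitz. By (14) and (15), the mean squared difference of the two expressions is at most $Ct^3\mathcal D$. The exact step is $1/h$-strongly log-concave, so (2) proves the lemma. ∎

Consider the *ideal algorithm*, obtained by replacing $S_t$ with the exact denoising step. Its first loop preserves $\mu_{2t}$ and, by Lemma 1, contracts $W_2$ by a factor $1-ct$. The final Gaussian noise converts this into a total variation error of at most $C\sqrt{d/t}\,e^{-cq}$.

Let $t_k=(1-\frac1{2J})^kt$. The second loop maps $\mu_{2t_k}$ exactly to $\mu_{2t_{k+1}}$, and ends at a variance of at most $2e^{-q}$. For large $C_0$, the ideal output is within $\varepsilon/2$ of $\pi$.

To apply Lemma 2 we need the second moments of the actual iterates. Let $e_k$ be the $W_2$ distance from the $k$-th iterate of the first loop to $\mu_{2t}$. Lemma 2 and (2) give
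$$e_{k+1}\le(1-ct)e_k+Ct^{5/2}(\sqrt d+e_k).$$
For small $c_0$, this implies $e_k\le C\sqrt d$. In the second loop, the distance to $\mu_{2t_k}$ obeys the same recursion with $1$ in place of $1-ct$ and $t_k$ in place of $t$. The $t_k$ decrease geometrically, so the bound persists. Thus $\mathbb E|w|^2\le Cd$ throughout.

By the chain rule, the relative entropy of the actual trajectory with respect to the ideal one is at most
$$C\Big(\frac qt\,t^4+\sum_kt_k^4\Big)d\le Cqt^3d=Cc_0^3\varepsilon^2.$$
For small $c_0$, Pinsker's inequality gives a further error of at most $\varepsilon/2$. The number of calls is $O(q/t)$. ∎

## S5 Proof of Theorem 4

We use the Donsker–Varadhan inequality $\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|Q)+\log\mathbb E_Qe^\phi$. We also use Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor, 2007). The latter states that the supremum of a centered Gaussian process with variances at most $v$ exceeds its mean by $r$ with probability at most $e^{-r^2/2v}$.

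**Step 1: the instances.** For a large constant $A$, put
$$B=d^{1/3}\log d,\qquad\ell^2=Ad^{2/3}\log d,\qquad\gamma^2=\frac B{\ell^2}=\frac{d^{-1/3}}A.$$
Let $F_0$ be a centered Gaussian field with covariance $B\exp(-|x-x'|^2/2\ell^2)$. Let $F(x)=\chi(x/d)F_0(x)$, where $\chi$ is a smooth radial cutoff with values in $[0,1]$, equal to 1 on the unit ball and supported in the ball of radius 2.

For $k\le2$, consider the process $\partial_v^kF_0(x)$ indexed by $|x|\le2d$ and $|v|=1$. Its standard deviation is at most $C\sqrt B\,\ell^{-k}$. At $r$ times this scale, its covering numbers are at most $(Cd/r)^{2d}$. Dudley's bound gives
$$\mathbb E\sup_{|x|\le2d}\|\nabla^kF_0(x)\|\le C\ell^{-k}\sqrt{Bd\log d}.$$
So, for large $A$ and $d$, the event
$$\mathcal E=\{\sup\|\nabla^2F\|\le1,\ \sup|\nabla F|\le B\}$$
has probability at least $0.9$.

Let $u$ be uniform on $\{1,\dots,d\}$ and independent of $F$. Put $H=\cos(\theta_u)\tanh(F/B)$. For a small constant $\alpha$ and $s\in\{0,1\}$, take
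$$f_1=|\theta|^2-F,\qquad f_2=|\theta|^2-s\alpha H,\qquad f_j=|\theta|^2\quad(j\ge3).$$
On $\mathcal E$ we have $\|\nabla^2H\|\le C$, and ($A_1$) and ($A_2$) hold. Since $F$ is bounded, all calls are also well defined outside $\mathcal E$. We stop the algorithm after its budget of $N$ calls in every case.

**Step 2: the targets differ.** Let $\Gamma=\mathcal N(0,I/2J)$ and $Z=\mathbb E_\Gamma e^{F-B/2}$. Then $\mathbb EZ=1-o(1)$. Two independent draws from $\Gamma$ have squared distance at least $d/2J$, except with probability $e^{-cd}$. Hence
$$\mathbb EZ^2\le\exp\big(Be^{-d/(4J\ell^2)}\big)+e^{B-cd}=1+o(1),$$
and $\mathbb E|Z-1|\to0$.

Draw $\theta$ from the target $\pi^0$ corresponding to $s=0$. The pair $(F,\theta)$ has density $e^{F(\theta)-B/2}/Z$ with respect to $\mathrm{Law}(F)\otimes\Gamma$. Dropping $Z$ changes this density by $\mathbb E|Z-1|$ in $L^1$. Under the resulting measure, $F(\theta)\sim\mathcal N(B,B)$ whenever $|\theta|\le d$. Therefore
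$$\mathbb E_{\pi^0}|\tanh(F/B)-\tanh1|\to0\quad\text{in probability}.$$

On $\mathcal E$, each coordinate of $\pi^0$ is log-concave with variance in $[1/3J,1/J]$. It thus has bounded density and bounded variance, so $\mathrm{Var}_{\pi^0}(\cos\theta_u)\ge c$. Consequently, on an event of probability at least $0.8$ contained in $\mathcal E$, tilting by $e^{\alpha H}$ raises the mean of $\cos\theta_u$ by at least $c_1\alpha$, for every $u$.

Take $\varepsilon_0\le c_1\alpha/8$, and let $P^s_{F,u}$ be the law of the transcript of an $\varepsilon_0$-accurate algorithm. On that event the two laws are at total variation distance at least $c_1\alpha/4$, as in (10). By Pinsker's inequality,
$$\mathbb E\,\mathrm{KL}(P^0_{F,u}\|P^1_{F,u})\ge c\alpha^2.\tag{16}$$

**Step 3: one fixed kernel.** To a kernel $\kappa$, associate the 2-strongly log-concave law $Q\propto e^{-|\theta|^2}\kappa$. Call $Q$ *spread* if $\operatorname{tr}\mathrm{Cov}(Q)\ge8\ell^2\log d$. Define $\Psi_Q(F)$ as the maximum of
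$$\Psi_1=\sup_\nu\frac{\mathbb E_\nu F-\mathbb E_QF}{\sqrt{\mathrm{KL}(\nu\|Q)+B}},\qquad\Psi_2=\sqrt{\mathrm{Var}_QF},\qquad\Psi_3=|\mathbb E_QF|\,\mathbf 1_{\{Q\text{ spread}\}}.$$
We claim that, for every fixed $Q$,
$$\log\mathbb E\exp\Big(\frac{\Psi_Q^2}{32\gamma^2}\Big)\le\frac{CB}{\gamma^2}.\tag{17}$$

Represent $F(x)=\langle g,\Phi(x)\rangle$, where $g$ is a standard Gaussian sequence. The feature map satisfies $|\Phi|^2\le B$ and is $2\gamma$-Lipschitz. Each $\Psi_i$ is a supremum of centered Gaussian variables with variances at most $4\gamma^2$:

- For $\Psi_1$, inequality (2) gives $|\mathbb E_\nu\Phi-\mathbb E_Q\Phi|\le2\gamma\sqrt{\mathrm{KL}(\nu\|Q)}$.
- For $\Psi_2$, take the supremum of $\mathbb E_Q[\phi F]$ over centered $\phi$ of unit variance. The Poincaré inequality gives $|\mathbb E_Q[\phi\Phi]|\le2\gamma$.
- For $\Psi_3$, let $x,x'$ be independent draws from a spread $Q$. Then $\mathbb E|x-x'|^2\ge16\ell^2\log d$. By concentration, $|x-x'|\ge2\ell\sqrt{\log d}$ except with probability $d^{-2}$. So the variance of $\mathbb E_QF$ is at most $2B/d^2\le\gamma^2$.

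The means of $\Psi_2$ and $\Psi_3$ are at most $\sqrt B$. For $\Psi_1$, put $Y=\log\mathbb E_Qe^{F^2/4B}$, so that $0\le\mathbb EY\le\log\sqrt2$. The Donsker–Varadhan inequality gives
$$\mathbb E_\nu F^2\le4B(\mathrm{KL}(\nu\|Q)+Y)$$
for every $\nu$, including $\nu=Q$. Hence $\Psi_1\le4\sqrt{B(1+Y)}$. Thus $\mathbb E\Psi_Q\le C\sqrt B$, and the Borell–TIS inequality proves (17).

**Step 4: adaptive kernels.** We may assume $N\le\gamma^{-2}$, since otherwise the theorem holds. Work under $s=0$. Let $Q_k$ be the law associated with the $k$-th kernel, and let $I_k$ be the mutual information between $F$ and the transcript after $k$ calls.

Apply the Donsker–Varadhan inequality to the conditional law of $F$ given the first $k-1$ calls. By (17),
$$\mathbb E\Psi_{Q_k}^2\le32\gamma^2I_{k-1}+CB.\tag{18}$$
Only calls to $f_1$ depend on $F$. Their answer has law $Q_F\propto e^FQ$, and Jensen's inequality gives
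$$\mathrm{KL}(Q_F\|Q)\le\mathbb E_{Q_F}F-\mathbb E_QF\le\Psi_Q\sqrt{\mathrm{KL}(Q_F\|Q)+B}.$$
It follows that $\mathrm{KL}(Q_F\|Q)\le\Psi_Q^2+B$, and so
$$I_k\le(1+32\gamma^2)I_{k-1}+CB.$$
Since $I_0=0$ and $N\le\gamma^{-2}$, we obtain $I_k\le CB/\gamma^2$. Then (18) gives $\mathbb E\Psi_{Q_k}^2\le CB$ for all $k\le N$.

**Step 5: conclusion.** Only calls to $f_2$ contribute to the relative entropy in (16). Each contributes
$$\log\mathbb E_Qe^{\alpha(H-\mathbb E_QH)}\le\alpha^2\,\mathrm{Var}_QH.$$
If $Q$ is spread, then $\mathrm{Var}_QH\le\mathbb E_QF^2/B^2\le2\Psi_Q^2/B^2$. Otherwise,
$$\mathrm{Var}_QH\le2\,\mathrm{Var}_Q\theta_u+2\Psi_Q^2/B^2.$$
Under $s=0$, the index $u$ is independent of $F$ and of the transcript. Averaging over $u$ bounds the first term by $16\ell^2\log d/d$. Therefore
$$\mathbb E\,\mathrm{KL}(P^0_{F,u}\|P^1_{F,u})\le C\alpha^2N\Big(\frac{\ell^2\log d}d+\frac1B\Big)\le C\alpha^2N\,\frac{(\log d)^2}{d^{1/3}}.$$
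Comparison with (16) proves the theorem. ∎

Corollary 1(i) follows from Theorems 1 and 2. Part (ii) follows from Theorems 3 and 4, together with $N_{\rm LC}\le N_{\rm G}$.
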